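# Tracking treatment effect heterogeneity without propensity scores

Claude

*Autonomous unpublished manuscript*

**Abstract**
Online estimation of heterogeneous treatment effects (HTE) asks a learner to follow an effect function that changes over time. Qin et al. (2024) obtained dynamic regret $O(\varepsilon^{-1}\sqrt{T(1+P)})$ for horizon $T$, comparator path length $P$ and overlap level $\varepsilon$, assuming that every propensity score is revealed. We remove this assumption and sharpen the bound. Our method, DEFT, has regret $O(\sqrt{T(1+P)/\varepsilon}+N/\varepsilon)$, where $N$ measures the drift and approximation error of an outcome model or a propensity model, whichever is better. The other nuisance may change arbitrarily, and revealed propensities correspond to $N=1$. A lower bound shows that, capped at $T$, this is the dimension-free minimax rate up to absolute constants. In each fixed dimension the same method is minimax optimal up to a logarithm. A polynomial-time variant attains the dimension-free rate up to logarithms.

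**Keywords** Heterogeneous treatment effects · Dynamic regret · Unknown propensity scores · Defensive forecasting

## 1 Introduction

Personalized decisions rely on estimates of how a treatment affects different units, and these effects often change while data are being collected. Qin et al. (2024) cast this as an online problem. Their method, ETHOS, has dynamic regret $O(\sqrt{T(1+P)})$ against comparators of path length $P$, which they show to be optimal in $T$ and $P$.

This guarantee has two limitations. First, the learner must be told the probability with which each unit was treated. A hospital record shows which drug was prescribed, but not with what probability. If prescribing habits and outcomes drift together, time itself becomes a confounder. Second, the hidden constant is proportional to $1/\varepsilon$, where $\varepsilon$ is the smallest treatment probability, and the known lower bound does not account for this factor.

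We study the same problem with hidden propensities. Let $N$ be the complexity of the easier of the two nuisances, the outcome functions and the inverse propensities. For a bounded and correctly specified model, $N$ is of the order of one plus the path length of its parameter. The usual approach estimates the nuisances and pays for their errors. When only one nuisance is regular, this means paying its cumulative squared error, which can be of order $\sqrt{TN}$ for every estimator.

Our method, DEFT, does not need accurate nuisance estimates. It maintains a population of *auditors*, each of which bets that the pseudo-outcomes are biased in a particular direction. It then chooses its nuisance forecasts so that the population cannot profit. The remaining bias is small in the one direction that matters, from the comparator to the current estimate.

Without knowing $P$, $N$, or which nuisance is regular, DEFT attains the dimension-free minimax regret

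$$
\Theta\left(\min\left\{T,\ \sqrt{\frac{T(1+P)}{\varepsilon}}+\frac{N}{\varepsilon}\right\}\right).\tag{1}
$$

The cost of hiding the propensities is therefore additive, with no factor depending on the horizon or the dimension. For example, take constant $\varepsilon$ and $P$, and an unknown logistic policy that changes $\sqrt T$ times. The regret is still $O(\sqrt T)$, whereas $\sqrt{TN}=T^{3/4}$. Table 1 compares the bounds for a $d$-dimensional estimator.

**Table 1** Expected dynamic regret. The second row applies the best available exp-concave bound to the surrogate loss of ETHOS.

| Method | Propensities | Dimension-free | Dimension $d$, up to logarithms |
|---|---|---|---|
| Qin et al. (2024) | revealed | $\sqrt{T(1+P)}/\varepsilon$ | – |
| Li et al. (2026) | revealed | – | $d/\varepsilon^2+(dTP^2/\varepsilon^4)^{1/3}$ |
| Theorem 7 | revealed | $\sqrt{T(1+P)/\varepsilon}$ | $d/\varepsilon+(dTP^2/\varepsilon^2)^{1/3}$ |
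| Theorem 7 | hidden | $\sqrt{T(1+P)/\varepsilon}+N/\varepsilon$ | $(d+N)/\varepsilon+(dTP^2/\varepsilon^2)^{1/3}$ |

We make three contributions. The first is a high-probability regret bound that needs no propensities and improves the earlier bounds when they are available. The second is a matching lower bound, including the term $N/\varepsilon$. The third is a polynomial-time variant.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 describes the method, Section 5 proves the upper and lower bounds, and Section 6 gives the polynomial-time variant. Section 7 concludes.

## 2 Related work

Dynamic regret was introduced by Zinkevich (2003), and ETHOS builds on the optimal method of Zhang et al. (2018) for convex losses. For exp-concave losses, Baby and Wang (2021) obtained the rate $T^{1/3}P^{2/3}$. Its dimension factor was reduced by Zhang et al. (2025) and Wang et al. (2026a, b), and Li et al. (2026) established the optimal factor $d^{1/3}$. We do not claim these exponents of $d$, $T$ and $P$ as new. All of these methods need an observable loss, which inverse weighting supplies only when the propensities are known.

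For i.i.d. data, doubly robust pseudo-outcomes (Robins et al., 1994) give oracle rates up to a second-order nuisance error (Kennedy, 2023; Foster & Syrgkanis, 2023). Balancing (Hirshberg & Wager, 2021) and calibration (van der Laan et al., 2024) can control bias under weaker accuracy requirements, and our auditors follow the same principle. The closest result is due to Kim (2026), who attains oracle HTE rates with optimal overlap dependence and no propensity model when the outcome functions lie in a reproducing kernel Hilbert space (RKHS). That work assumes i.i.d. data and correctly specified outcomes. We allow drift, adaptive assignment and misspecification, and either nuisance may be the regular one.

For adaptively collected data, Waudby-Smith et al. (2024) and Lee and Ma (2024) estimate scalar policy values with known propensities, and Kato et al. (2020) use estimated ones. They do not track an effect function.

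We borrow several tools. Choosing forecasts that defeat a continuous betting strategy is defensive forecasting (Vovk et al., 2005a, b). The quadratic surrogate comes from van Erven and Koolen (2016), and the treatment of clipping from Cutkosky (2020). Replacing a comparator by an unbiased random path follows Zhang et al. (2025) and Wang et al. (2026a). Section 6 uses the trace-exponential method of Ahlswede and Winter (2002) and a dyadic lifting similar to that of Zhang et al. (2023).

## 3 Problem setup

A unit has covariates $x$, a treatment $w\in\{-1,1\}$ and potential outcomes $Y(1),Y(-1)$. Effects are estimated by $h(\cdot;\theta)$ with $\theta\in\Theta\subset\mathbb R^d$. In round $t=1,\dots,T$:

1. The learner submits $\theta_t\in\Theta$.
2. The environment chooses a distribution $\mathcal D_t$, possibly at random and depending on the past and on $\theta_t$.
3. An example $(x_t,w_t,y_t)$ is drawn from $\mathcal D_t$ and shown to the learner.

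Let $\mathcal F_t$ contain everything determined before step 3, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. Put

$$
p_t(w)=\mathbb P(w_t=w\mid\mathcal F_t,x_t),\qquad \mu_t(w)=\mathbb E[Y_t(w)\mid\mathcal F_t,x_t],\qquad \tau_t=\mu_t(1)-\mu_t(-1).
$$

The loss and the regret are those of Qin et al. (2024):

$$
f_t(\theta)=\tfrac12\mathbb E_t\big(h(x_t;\theta)-\tau_t\big)^2,\qquad \mathbf{Reg}_T(u)=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(u_t)\big).
$$

The comparators $u_t\in\Theta$ may be fixed or, more generally, *predictable*, meaning $\mathcal F_t$-measurable. The true effect need not belong to the model.

In place of propensities, the learner has *outcome features* $z^{\mathrm o}_t(w)$ and *propensity features* $z^{\mathrm p}_t(w)$ for $w=\pm1$. They lie in a separable Hilbert space and are determined by $\mathcal F_t$ and $x_t$. Kernel features of $(w,x_t)$ are a typical choice.

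**Assumption 1** There is no interference, $y_t=Y_t(w_t)$, and the potential outcomes are independent of $w_t$ given $\mathcal F_t$ and $x_t$. Moreover, $p_t(\pm1)\ge\varepsilon$ for a known $\varepsilon\in(0,1/2)$.

**Assumption 2** The set $\Theta$ is closed and convex, contains $0$, and has diameter at most $1$. We have $h(x;\theta)=h(x;0)+\langle\phi(x),\theta\rangle$ with $\|\phi\|\le1$ and $|h|\le1$, and $|Y_t(\pm1)|\le1$.

**Assumption 3** $\|z_t^{\mathrm o}(w)\|\le1$ and $\|z_t^{\mathrm p}(w)\|\le1/p_t(w)$.

The first two assumptions restate the setting of Qin et al. (2024). They require $(h(x;\theta)-\tau)^2$ to be convex in $\theta$. Imposed for all real $\tau$, this makes $h$ affine, as one sees by letting $\tau\to\pm\infty$. Their constants $B,D,G,H$ are removed by rescaling, which multiplies regret bounds by $\max\{B,H,GD\}^2$.

Assumption 3 holds for all features of norm at most one. It also allows $z_t^{\mathrm p}(w)=1/p_t(w)$, which recovers the protocol with revealed propensities.

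We write $\phi_t=\phi(x_t)$ and $h_t=h(x_t;\theta_t)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. Each $f_t$ is $3$-Lipschitz on $\Theta$, so $\mathbf{Reg}_T\le3T$.

## 4 Proposed method

DEFT (DEfensive Forecasting for Treatment effects) has two parts. A forecaster turns each example into a pseudo-outcome, and an ensemble learns from the pseudo-outcomes.

A *forecast* is a pair $F=(p,m)$, where $p$ is a distribution on $\{-1,1\}$ with $p(\pm1)\ge\varepsilon$ and $m:\{-1,1\}\to[-1,1]$. Forecasts form a compact box $\mathcal K\subset\mathbb R^3$, which contains the truth $F_t=(p_t,\mu_t)$. For a function $S(w,y)$ that is affine in $y$, let $\mathsf E_FS=\sum_wp(w)S(w,m(w))$. By Assumption 1, $\mathsf E_{F_t}$ is the conditional expectation given $\mathcal F_t$ and $x_t$.

**Definition 1** (*Pseudo-outcome*) For $\alpha,c:\{-1,1\}\to\mathbb R$, let

$$
\Gamma(\alpha,c;w,y)=c(1)-c(-1)+w\,\alpha(w)\big(y-c(w)\big).
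$$

**Proposition 1** *Let $F=(p,m)$. If $\alpha=1/p$ or $c=m$, then $\mathsf E_F\Gamma(\alpha,c)=m(1)-m(-1)$.*

*Proof* The two sides differ by $\sum_ww\,(p(w)\alpha(w)-1)(m(w)-c(w))$. □

**Definition 2** (*Bet*) A bet is a function $S(F;w,y)$ that is continuous in $F\in\mathcal K$, affine in $y$, and satisfies $\mathsf E_FS(F)=0$ for every $F$.

The next proposition is the standard fixed-point argument of defensive forecasting.

**Proposition 2** *For every bet $S$ there is $F\in\mathcal K$ with $\max_{F'\in\mathcal K}\mathsf E_{F'}S(F)\le0$.*

*Proof* The map $F\mapsto\chi=(p(1),\,p(1)m(1),\,p(-1)m(-1))$ is a homeomorphism onto the compact convex set

$$
\mathcal M=\{\chi:\varepsilon\le\chi_1\le1-\varepsilon,\ |\chi_2|\le\chi_1,\ |\chi_3|\le1-\chi_1\}.
$$

The quantity $\mathsf E_{F'}S(F)$ is affine in $\chi'$ and vanishes at $\chi'=\chi$. It therefore equals $\langle g(\chi),\chi'-\chi\rangle$ for a continuous $g$. By Brouwer's theorem, $\chi\mapsto\mathrm{Proj}_{\mathcal M}(\chi+g(\chi))$ has a fixed point. At that point $\langle g(\chi),\chi'-\chi\rangle\le0$ for all $\chi'\in\mathcal M$. □

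To *neutralize* $S$, we take the first point $\hat F$ of a fixed dense sequence in $\mathcal K$ with $\max_{F'}\mathsf E_{F'}S(\hat F)\le1/T$. Such a point exists by continuity, and the choice is measurable.

An auditor bets on how the pseudo-outcome would change if one component of the forecast were replaced by its own guess $c$. The two changes are

$$
\begin{aligned}
\Delta^{\mathrm o}(F,c;w,y)&=\Gamma(1/p,m)-\Gamma(1/p,c)=\sum_{w'}w'\Big(\frac{\mathbf 1[w'=w]}{p(w)}-1\Big)\big(c(w')-m(w')\big),\\
\Delta^{\mathrm p}(F,c;w,y)&=\Gamma(1/p,m)-\Gamma(c,m)=w\Big(\frac1{p(w)}-c(w)\Big)\big(y-m(w)\big).
\end{aligned}\tag{2}
$$

Both are bets by Proposition 1. The function $1/p(w)-2$ is also a bet, and it will control the size of the inverse weights. Fix

$$
\kappa=1/40,\qquad\lambda=\kappa\varepsilon/9,\qquad I^{\mathrm o}=[-1,1],\qquad I^{\mathrm p}=[1,1/\varepsilon].
$$

**Algorithm 1** Auditor $\omega=(j,R,\nu)$

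*Input:* a type $j\in\{\mathrm o,\mathrm p\}$, a radius $R\in\{1,2,4,\dots\}$ and a path $\nu\in(\mathbb R^d)^T$. Set $b_1=0$ and $W_0^\omega=1$. In round $t$:

1. Let $\tilde v_t$ be $\langle\theta_t-\nu_t,\phi_t\rangle$ clipped to $[-2,2]$. Let $c_t(w)$ be $\langle b_t,z_t^j(w)\rangle$ clipped to $I^j$.
2. Announce the bet $S_t^\omega(F;w,y)=\tilde v_t\Delta^j(F,c_t;w,y)+7\kappa\tilde v_t^2\big(1/p(w)-2\big)$.
3. Receive $(\hat F_t,w_t,y_t)$ and set $W_t^\omega=W_{t-1}^\omega\big(1+\lambda S_t^\omega(\hat F_t;w_t,y_t)\big)$.
4. Let $\gamma_t\in\mathbb R^{\{-1,1\}}$ be the gradient of the affine function
$$U_t(c)=\tilde v_t\Delta^j(\hat F_t,c;w_t,y_t)-\kappa\tilde v_t^2\,c(w_t)\,\mathbf 1[j=\mathrm p].$$
5. Set $\tilde\gamma_t(w)=0$ if $\gamma_t(w)\big(\langle b_t,z_t^j(w)\rangle-c_t(w)\big)>0$, and $\tilde\gamma_t(w)=\gamma_t(w)$ otherwise.
6. Let $b_{t+1}$ be the projection of $b_t+\lambda\sum_w\tilde\gamma_t(w)z_t^j(w)$ onto the ball of radius $R$ about $0$.

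The step size $\lambda$ does not shrink with $T$. This is affordable because the squared gradients carry a factor $\tilde v_t^2$. When $\nu$ is close to the comparator, the curvature of $f_t$ absorbs such terms. This is why the nuisance costs $N$ instead of $\sqrt{TN}$.

The comparator is unknown, so we mix over $\nu$. Let $\Sigma=\{2^{-k}:0\le k\le\lceil\log_2T\rceil\}$ and $\mathcal G_\sigma=\sigma\mathbb Z^d\cap[-1,1]^d$. Note that $|\mathcal G_\sigma|\le(6T)^d$. For each $\sigma\in\Sigma$ we define two distributions on paths.

- **The distribution $\pi^1_\sigma$.** Split time into blocks of length $\lceil1/(\varepsilon\sigma^2)\rceil$. A clock $n_t$ is constant on blocks and is $0$ on the first. Between blocks it increases by $k\ge0$ with probability $2^{-k-1}$, independently. With independent $G_n\sim\mathcal N(0,I_d)$, set $\xi_0=\sigma G_0$, $\xi_{n+1}=(1-\sigma^2)\xi_n+\sigma^2G_{n+1}$ and $\nu_t=\xi_{n_t}$.
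- **The distribution $\pi^2_\sigma$.** The point $\nu_1$ is uniform on $\mathcal G_\sigma$. In each later round, each coordinate independently moves by $\sigma k$, $k\in\mathbb Z$, with probability $\frac{1-q}{1+q}q^{|k|}$, where $q=1/(2dT)$.

One further auditor $\omega_0$ always bets $1/p(w)-2$, and its wealth evolves as in step 3. The prior on auditors is

$$
\Pi=\tfrac12\delta_{\omega_0}+\sum_{j,R,\sigma}\sum_{i=1}^2\frac{\sigma}{32R}\,\delta_j\otimes\delta_R\otimes\pi^i_\sigma .
$$

It has mass at most one. The total wealth is $W_t=\int W_t^\omega\,d\Pi(\omega)$.

Given a pseudo-outcome $\hat\tau_t$, the ensemble uses the convex surrogate

$$
\ell_t(\theta)=\langle g_t,\theta-\theta_t\rangle+\lambda\langle g_t,\theta-\theta_t\rangle^2,\qquad g_t=(h_t-\hat\tau_t)\phi_t .
$$

For each $\sigma\in\Sigma$ there are two kinds of base estimator. Both run projected gradient descent on $\ell_t$ with step size $\varepsilon\sigma^2$.

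- The *global* estimator starts at $0$, runs on $\Theta$, and has initial weight $\sigma/4$.
- A *local* estimator is specified by times $1=t_1<\dots<t_k\le T$ and centers $o_1,\dots,o_k\in\mathcal G_\sigma$ within distance $2\sigma\sqrt d$ of $\Theta$. At time $t_l$ it restarts from $\mathrm{Proj}_\Theta(o_l)$ and runs on $\{\theta\in\Theta:\|\theta-o_l\|\le2\sigma\sqrt d\}$. Its initial weight is $\frac\sigma4(2T|\mathcal G_\sigma|)^{-k}$.

The initial weights $q_1(e)$ of all base estimators $e$ sum to at most one.

**Algorithm 2** DEFT

*Input:* $T$, $\varepsilon$ and $\Theta$. In round $t$:

1. Submit $\theta_t=\sum_eq_t(e)\theta_t^e\big/\sum_eq_t(e)$.
2. Using $x_t$ and the features, but not $(w_t,y_t)$, form the bet $S_t=\lambda W_{t-1}^{-1}\int W_{t-1}^\omega S_t^\omega\,d\Pi(\omega)$.
3. Neutralize $S_t$ to obtain $\hat F_t=(\hat p_t,\hat\mu_t)$, and set $\hat\tau_t=\Gamma(1/\hat p_t,\hat\mu_t;w_t,y_t)$.
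4. Set $q_{t+1}(e)=q_t(e)\exp(-\lambda\ell_t(\theta_t^e))$, and update the base estimators and the auditors.

The mixture $S_t$ is a bet by dominated convergence, since the individual bets are uniformly bounded.

## 5 Theoretical guarantees

Sublinear regret is impossible when both nuisances change arbitrarily (Lemma 10). Our bound is therefore stated in terms of the following quantity, which is finite in every environment.

**Definition 3** (*Path length and nuisance complexity*) For a sequence $a=(a_1,\dots,a_T)$, let

$$
P_T(a)=\sum_{t=2}^T\|a_t-a_{t-1}\|,\qquad R(a)=\max\{1,\max_t\|a_t\|\},\qquad V(a)=R(a)^2+R(a)P_T(a).
$$

Define the approximation errors

$$
e_t^{\mathrm o}(a)=\max_w\big|\mu_t(w)-\langle a_t,z_t^{\mathrm o}(w)\rangle\big|,\qquad e_t^{\mathrm p}(a)=\max_w\big|1-p_t(w)\langle a_t,z_t^{\mathrm p}(w)\rangle\big|.
$$

Set $N_T^j=\inf_a\{V(a)+\sum_te_t^j(a)^2\}$ and $N_T=\min\{N_T^{\mathrm o},N_T^{\mathrm p}\}\ge1$.

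Three cases illustrate the definition.

- If the propensities are revealed, then $z_t^{\mathrm p}=1/p_t$ and $a_t=1$ give $N_T=1$.
- Suppose the outcome functions of $(w,x)$ lie in the unit ball of an RKHS with kernel at most one, and have path length $M$ there. Then $N_T\le1+M$, whatever the policy.
- Suppose $1/p_t(w)=1+e^{-w\langle\beta_t,x_t\rangle}$ with $\|x_t\|\le1$ and $\|\beta_t\|\le r$. Let $\Phi$ be the feature map of the kernel $e^{\langle x,x'\rangle}$, which is Lipschitz on balls. Take $z_t^{\mathrm p}(w)=e^{-1/2}\Phi(-wx_t)$ and $a_t=e^{1/2}(\Phi(0)+\Phi(\beta_t))$. Then $N_T\le C_r(1+P_T(\beta))$, whatever the outcomes.

Throughout the analysis, let

$$
\hat A_t=1/\hat p_t(w_t),\qquad A_t=1/p_t(w_t),\qquad M_t=\max\{\hat A_t,A_t\}.
$$

All three lie in $[1,1/\varepsilon]$. We repeatedly use

$$
9\lambda X^2\le\kappa X\quad(0\le X\le1/\varepsilon),\qquad\qquad e^{x-x^2}\le1+x\quad(|x|\le1/2).\tag{3}
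$$

We also use the standard bound for projected gradient descent (Zinkevich, 2003). Consider iterates $b_t$ with gradients $\nabla_t$ and step size $\eta$ on a closed convex set of diameter at most $D$. For every sequence $a$ in that set,

$$
\sum_t\langle\nabla_t,b_t-a_t\rangle\le\frac{D^2+2DP_T(a)}{2\eta}+\frac\eta2\sum_t\|\nabla_t\|^2.\tag{4}
$$

To see this, sum the inequalities $2\eta\langle\nabla_t,b_t-a_t\rangle\le\|b_t-a_t\|^2-\|b_{t+1}-a_t\|^2+\eta^2\|\nabla_t\|^2$. Replacing $a_t$ by $a_{t+1}$ changes a squared distance by at most $2D\|a_{t+1}-a_t\|$.

Fix a path budget $P\ge0$, and put

$$
\Lambda=\ln(6dT),\qquad K_1(\sigma)=\frac{1+P}{\sigma^2},\qquad K_2(\sigma)=\Big(d+\frac{\sqrt d\,P}{\sigma}\Big)\Lambda .
$$

For $\sigma\in\Sigma$ and $i\in\{1,2\}$ we have $\ln(4/\sigma)\lesssim K_i(\sigma)$. We begin with the ensemble.

**Lemma 3** *For every sequence $u$ in $\Theta$ with $P_T(u)\le P$, every $i\in\{1,2\}$ and every $\sigma\in\Sigma$,*

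$$
-\sum_t\ell_t(u_t)\lesssim\frac{K_i(\sigma)}\varepsilon+\sigma^2\sum_t\hat A_t .
$$

*Proof* We have $\|g_t\|\le|h_t-\hat\tau_t|\le5\hat A_t$. By (3),

$$
\exp(-\lambda\ell_t(\theta_t^e))\le1-\lambda\langle g_t,\theta_t^e-\theta_t\rangle .
$$

Since $\theta_t$ is the weighted average, the total weight never increases. Hence every base estimator satisfies

$$
-\sum_t\ell_t(\theta_t^e)\le\lambda^{-1}\ln\big(1/q_1(e)\big).\tag{5}
$$

It remains to bound $\sum_t(\ell_t(\theta_t^e)-\ell_t(u_t))$ for a suitable $e$, using convexity and (4). On $\Theta$ we have $\|\nabla\ell_t\|\le10\hat A_t$. With $\eta=\varepsilon\sigma^2$, the gradient terms in (4) therefore total at most $50\sigma^2\sum_t\hat A_t$.

For $i=1$, take the global estimator. The first term of (4) is at most $K_1(\sigma)/\varepsilon$, and the right side of (5) is $\ln(4/\sigma)/\lambda$.

For $i=2$, let $r=\sigma\sqrt d$ and let $s_t$ be the path length of $u_1,\dots,u_t$. Split time according to the value of $\lfloor s_t/r\rfloor$. This gives $k\le1+P/r$ intervals, each with internal path length at most $r$. On each interval, choose a center in $\mathcal G_\sigma$ within distance $r$ of the first comparator.

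The corresponding feasible set has diameter at most $4r$ and contains all comparators of the interval. So the first term of (4) is at most $12d/\varepsilon$ per interval. Also $\ln(1/q_1(e))\le\ln(4/\sigma)+2kd\Lambda$. The claim follows from $kd\Lambda\le K_2(\sigma)$. □

Next we show that bias in the pseudo-outcomes makes an auditor rich. Define

$$
\Gamma_t^{\mathrm o}=\Gamma(1/\hat p_t,\mu_t;w_t,y_t),\qquad\Gamma_t^{\mathrm p}=\Gamma(1/p_t,\hat\mu_t;w_t,y_t),\qquad\Delta_t^j=\hat\tau_t-\Gamma_t^j .
$$

The forecast $\hat F_t$ is determined by $\mathcal F_t$ and $x_t$. By Proposition 1, each $\Gamma_t^j$ thus has conditional mean $\tau_t$. By (2), $|\Delta_t^j|\le2M_t$. Set

$$
Q_t^j(v)=v\Delta_t^j+\kappa v^2\big(4\hat A_t-2A_t-14\big).
$$

**Lemma 4** *For each type $j$ and each realization of the process, there is a radius $R\le3N_T^j$ such that every auditor $\omega=(j,R,\nu)$ satisfies*

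$$
\sum_tQ_t^j(\tilde v_t)\le\frac{\ln W_T^\omega+16N_T^j}{\lambda}.
$$

*Proof* Let $X=\hat A_t$ if $j=\mathrm o$, and $X=\max\{\hat A_t,c_t(w_t)\}$ if $j=\mathrm p$. By (2) and $|\hat A_t-2|\le\hat A_t$, the realized bet $S$ satisfies $|S|\le3|\tilde v_t|X$. By (3),

$$
\lambda^{-1}\ln(1+\lambda S)\ge S-\lambda S^2\ge S-\kappa\tilde v_t^2X\ge U_t(c_t)+\kappa\tilde v_t^2(6\hat A_t-14).\tag{6}
$$

Let $c_t^*=\mu_t$ if $j=\mathrm o$, and $c_t^*=1/p_t$ if $j=\mathrm p$. Then $c_t^*(w)\in I^j$ and

$$
U_t(c_t^*)\ge\tilde v_t\Delta_t^j-\kappa\tilde v_t^2A_t.\tag{7}
$$

Choose $a$ with $V(a)+\sum_te_t^2\le2N_T^j$, where $e_t=e_t^j(a)$. Choose a power of two $R\in[R(a),2R(a)]$, so that $R\le3N_T^j$. Neither choice depends on $\nu$.

We claim that, for each $w$,

$$
\gamma_t(w)\big(c_t^*(w)-c_t(w)\big)\le\tilde\gamma_t(w)\big(c_t^*(w)-\langle b_t,z_t^j(w)\rangle\big).
$$

If the condition in step 5 fails, this is immediate. If it holds, $c_t(w)$ is the endpoint of $I^j$ in the direction of $\gamma_t(w)$. The left side is then nonpositive and the right side is zero.

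Let $\bar\gamma_t=\sum_w|\gamma_t(w)|$ if $j=\mathrm o$, and $\bar\gamma_t=\sum_w|\gamma_t(w)|/p_t(w)$ if $j=\mathrm p$. By (2), $\bar\gamma_t=|\tilde v_t|\hat A_t$ in the first case and $\bar\gamma_t\le3|\tilde v_t|A_t$ in the second. In both cases $\lambda\bar\gamma_t^2\le\kappa\tilde v_t^2M_t$.

By Assumption 3, the vector $\nabla_t=-\sum_w\tilde\gamma_t(w)z_t^j(w)$ has norm at most $\bar\gamma_t$. The claim gives

$$
U_t(c_t^*)-U_t(c_t)\le\langle\nabla_t,b_t-a_t\rangle+\bar\gamma_te_t .
$$

Apply (4) with $D=2R$, and use $\bar\gamma_te_t\le\lambda\bar\gamma_t^2/2+e_t^2/(2\lambda)$. This yields

$$
\sum_t\big(U_t(c_t^*)-U_t(c_t)\big)\le\frac{2R^2+2RP_T(a)+\frac12\sum_te_t^2}{\lambda}+\lambda\sum_t\bar\gamma_t^2\le\frac{16N_T^j}\lambda+\kappa\sum_t\tilde v_t^2(\hat A_t+A_t).
$$

Combining this with (6) and (7) proves the lemma. □

The priors give enough weight to unbiased approximations of any comparator.

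**Lemma 5** *Let $u$ be predictable with $P_T(u)\le P$, and fix $i\in\{1,2\}$ and $\sigma\in\Sigma$. There is a predictable sequence $\bar u$ in $\Theta$ with*

$$
P_T(\bar u)\le P,\qquad\sum_t\|u_t-\bar u_t\|\le\sigma^2T+K_i(\sigma)/\varepsilon,
$$

*such that, for each realization, some distribution $\rho$ on paths satisfies*

$$
\mathbb E_\rho\nu_t=\bar u_t,\qquad\mathrm{Cov}_\rho(\nu_t)\preceq\sigma^2I_d,\qquad\mathrm{KL}(\rho\|\pi_\sigma^i)\le\varepsilon\sigma^2T+3K_i(\sigma).
$$

*Proof* Suppose $i=1$. Parametrize the polygon through $u_1,\dots,u_T$ by arc length as $u(s)$, so that $u_t=u(s_t)$. Let $t'$ be the first round of the block containing $t$. Set

$$
n_t=\lfloor s_{t'}/\sigma^2\rfloor,\qquad\bar u_t=u(n_t\sigma^2).
$$

This sequence is predictable and has path length at most $P$. We have $\|u_t-\bar u_t\|\le s_t-s_{t'}+\sigma^2$. Each block has at most $1/(\varepsilon\sigma^2)$ rounds with $t\ne t'$, so $\sum_t(s_t-s_{t'})\le P/(\varepsilon\sigma^2)$.

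Let $\rho$ be the law of $\nu_t=\xi_{n_t}+\bar u_t$ for this fixed clock. By induction, $\mathrm{Cov}(\xi_n)\preceq\sigma^2I_d$. Under $\pi_\sigma^1$, the clock has negative log-probability at most $\varepsilon\sigma^2T+n_T$.

Adding $u(n\sigma^2)$ to $\xi_n$ for all $n\le n_T$ shifts $G_0$ by a vector of norm at most $1/\sigma$. It shifts each later $G_n$ by a vector of norm

$$
\sigma^{-2}\big\|u(n\sigma^2)-(1-\sigma^2)\,u((n-1)\sigma^2)\big\|\le2 .
$$

The chain rule and data processing give $\mathrm{KL}\le\varepsilon\sigma^2T+3n_T+1/(2\sigma^2)$. Since $n_T\le P/\sigma^2$, the claim follows.

Suppose $i=2$. Take $\bar u=u$ and round each coordinate as $\nu_{t,k}=\sigma\lfloor u_{t,k}/\sigma+\zeta_k\rfloor$, with independent $\zeta_k$ uniform on $[0,1)$. The coordinates are independent and unbiased, with variance at most $\sigma^2$. Also $\nu_1\in\mathcal G_\sigma$.

Rounding is monotone, so $\mathbb E_\rho|\nu_{t,k}-\nu_{t-1,k}|=|u_{t,k}-u_{t-1,k}|$. Therefore

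$$
\mathrm{KL}\le\mathbb E_\rho\ln\frac1{\pi_\sigma^2(\nu)}\le d\Lambda+dT\ln\frac{1+q}{1-q}+\frac{\sqrt d\,P}{\sigma}\Lambda\le K_2(\sigma)+2\le 3K_2(\sigma).\qquad\square
$$

The last lemma converts these pathwise bounds into regret.

**Lemma 6** *Let $u$ be predictable, let $v_t=\langle\theta_t-u_t,\phi_t\rangle$, and fix $j$. With probability at least $1-\delta$,*

$$
\mathbf{Reg}_T(u)\le-\sum_t\ell_t(u_t)+\sum_tQ_t^j(v_t)+\frac{4\ln(1/\delta)}\lambda .
$$

*Proof* Let

$$
Z_t=v_t(h_t-\Gamma_t^j)+\kappa v_t^2(\hat A_t-2A_t-14).
$$

By (3), $-\ell_t(u_t)\ge v_t(h_t-\hat\tau_t)-3\kappa v_t^2\hat A_t$. Hence $Z_t\le-\ell_t(u_t)+Q_t^j(v_t)$.

The regret in round $t$ is $r_t=\mathbb E_t[v_t(h_t-\tau_t)-v_t^2/2]$. Given $\mathcal F_t$ and $x_t$, the variable $\Gamma_t^j$ has mean $\tau_t$ and $A_t$ has mean $2$. Since $1/2=20\kappa$,

$$
\mathbb E_tZ_t=r_t+\kappa\,\mathbb E_t\big[v_t^2(\hat A_t+A_t)\big].
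$$

As $|v_t|\le1$, we have $|Z_t|\le6|v_t|M_t$. For $\beta=\lambda/4$ it follows that $|\beta Z_t|\le1$ and $\beta Z_t^2\le\kappa v_t^2M_t$. Thus

$$
\mathbb E_te^{-\beta Z_t}\le1-\beta\,\mathbb E_tZ_t+\beta^2\,\mathbb E_tZ_t^2\le e^{-\beta r_t}.
$$

So $\exp(\beta\sum_t(r_t-Z_t))$ has expectation at most one, and Markov's inequality finishes the proof. □

We can now state the main result.

**Theorem 7** *Suppose Assumptions 1–3 hold. Let $P\ge0$ and $\delta\in(0,1)$, and let $u$ be any predictable comparator sequence with $P_T(u)\le P$. With probability at least $1-\delta$, Algorithm 2 satisfies*

$$
\mathbf{Reg}_T(u)\lesssim\min\left\{\sqrt{\frac{T(1+P)}\varepsilon},\ \ \frac{d\Lambda}\varepsilon+\Big(\frac{dTP^2\Lambda^2}{\varepsilon^2}\Big)^{1/3}\right\}+\frac{N_T+\ln(1/\delta)}\varepsilon .
$$

*The same bound holds for $\mathbb E\,\mathbf{Reg}_T(u)$ with the last term replaced by $\mathbb E[N_T]/\varepsilon$.*

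*Proof* Fix $i$ and $\sigma$, to be chosen deterministically below. Take $\bar u$ and $\rho$ from Lemma 5, and let $v_t=\langle\theta_t-\bar u_t,\phi_t\rangle$.

*Wealth and weights.* We have $W_t=W_{t-1}(1+S_t(\hat F_t;w_t,y_t))$. Since $F_t\in\mathcal K$, neutralization gives $\mathbb E_tW_t\le(1+1/T)W_{t-1}$. Hence $\mathbb EW_T\le e$. Also $\mathbb E_te^{\varepsilon A_t}\le1+2\varepsilon\,\mathbb E_tA_t\le e^{4\varepsilon}$.

By Markov's inequality and a union bound, the following hold together with probability at least $1-\delta$:

- $W_T\le4e/\delta$;
- $\sum_tA_t\le4T+\ln(4/\delta)/\varepsilon$;
- the conclusion of Lemma 6 for $\bar u$ and both types, with $\delta/4$ in place of $\delta$.

We work on this event. By (3), $\ln W_T^{\omega_0}\ge\lambda\sum_t(\hat A_t/2-2)$. Since $W_T^{\omega_0}\le2W_T$,

$$
\sum_tM_t\lesssim T+\frac{\ln(4/\delta)}\varepsilon.\tag{8}
$$

*Bias.* Take $j$ with $N_T^j=N_T$, and take $R$ from Lemma 4. The Donsker–Varadhan inequality gives

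$$
\mathbb E_\rho\ln W_T^{(j,R,\nu)}\le\ln W_T+\ln\frac{32R}\sigma+\mathrm{KL}(\rho\|\pi_\sigma^i).\tag{9}
$$

This holds for each realization, so $j$, $R$ and $\rho$ may depend on the data.

Under $\rho$, the variable $X=\langle\theta_t-\nu_t,\phi_t\rangle$ has mean $v_t\in[-1,1]$ and variance at most $\sigma^2$. Its clipped value satisfies

$$
|\tilde v_t-X|\le(|X-v_t|-1)_+\le(X-v_t)^2,\qquad|\tilde v_t-v_t|\le|X-v_t|.
$$

Hence $|\mathbb E_\rho\tilde v_t-v_t|\le\sigma^2$ and $|\mathbb E_\rho\tilde v_t^2-v_t^2|\le3\sigma^2$. It follows that $Q_t^j(v_t)\le\mathbb E_\rho Q_t^j(\tilde v_t)+4\sigma^2M_t$. Averaging Lemma 4 over $\rho$, and using (8), (9) and Lemma 5, we obtain

$$
\sum_tQ_t^j(v_t)\lesssim\sigma^2T+\frac{K_i(\sigma)+N_T+\ln(1/\delta)}\varepsilon.\tag{10}
$$

*Regret.* By Lemma 3 and (8), the right side of (10) also bounds $-\sum_t\ell_t(\bar u_t)$. By Lemma 6 it then bounds $\mathbf{Reg}_T(\bar u)$. Passing from $\bar u$ to $u$ costs at most $3\sum_t\|u_t-\bar u_t\|$, so it bounds $\mathbf{Reg}_T(u)$ as well.

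*Choice of scale.* Let

$$
\sigma_*=\Big(\frac{1+P}{\varepsilon T}\Big)^{1/4}\ \text{ if }i=1,\qquad\sigma_*=\max\Big\{T^{-1/2},\Big(\frac{\sqrt d\,P\Lambda}{\varepsilon T}\Big)^{1/3}\Big\}\ \text{ if }i=2 .
$$

If $\sigma_*\le1$, choose $\sigma\in\Sigma\cap[\sigma_*,2\sigma_*]$. Then $\sigma^2T+K_i(\sigma)/\varepsilon$ is at most a constant times the $i$-th entry of the minimum. If $\sigma_*>1$, that entry exceeds $T$, and $\mathbf{Reg}_T\le3T$ suffices. Taking the better $i$ proves the first claim.

The algorithm does not depend on $\delta$, so integrating the tail gives the second. □

**Remark 1** With revealed propensities, $N_T=1$. The regret is then $O(\sqrt{T(1+P)/\varepsilon}+\ln(e/\delta)/\varepsilon)$. Theorem 5 of Qin et al. (2024), with its dependence on $\varepsilon$ written out, gives $O(\varepsilon^{-1}\sqrt{T(1+P+\ln(1/\delta))})$. In particular, consistency now needs only $1+P=o(\varepsilon T)$ instead of $1+P=o(\varepsilon^2T)$.

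We next show that both the estimation term and the nuisance term are necessary. For the rest of this section, $\Theta$ is the ball of radius $1/2$ about $0$ in $\mathbb R^d$, $h(x;\theta)=\langle\theta,x\rangle$ with $\|x\|\le1$, and $\varepsilon\le1/3$. Algorithms may be randomized.

**Theorem 8** *For all $T,d\ge1$, $P\ge0$, $N\ge1$ and every algorithm, there are an environment satisfying Assumptions 1–3 with $N_T\le N$ almost surely and a fixed comparator sequence with $P_T(u)\le P$ such that*

$$
\mathbb E\,\mathbf{Reg}_T(u)\gtrsim\min\left\{T,\ \min\left\{\sqrt{\frac{T(1+P)}\varepsilon},\ \frac d\varepsilon+\Big(\frac{dTP^2}{\varepsilon^2}\Big)^{1/3}\right\}+\frac N\varepsilon\right\}.
$$

The proof uses two constructions. The first places hidden signs across coordinates and time blocks, as in Li et al. (2026), and makes treatment rare.

**Lemma 9** *Let*

$$
\Psi=\min\Big\{T,\ \sqrt{T(1+P)/\varepsilon},\ \max\big\{d/\varepsilon,\ (dTP^2/\varepsilon^2)^{1/3}\big\}\Big\}.
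$$

*For every algorithm, there are an environment with revealed propensities and a fixed $u$ with $P_T(u)\le P$ such that $\mathbb E\,\mathbf{Reg}_T(u)\ge\Psi/256$.*

*Proof* Set

$$
\beta=\tfrac12\sqrt{\Psi/T},\qquad k=\min\{d,\lfloor T/\Psi\rfloor\},\qquad K=1+\Big\lfloor\frac P{2\beta\sqrt k}\Big\rfloor,\qquad n=\Big\lceil\frac1{16\varepsilon\beta^2}\Big\rceil .
$$

Use $K$ phases, each consisting of $k$ runs of $n$ rounds, and truncate at time $T$. Draw independent uniform signs $\zeta_{s,l}$.

In run $l$ of phase $s$, let $x_t=\mathbf e_l$, $p_t(1)=\varepsilon$ and $Y_t(-1)=0$. Let $Y_t(1)\in\{-1,1\}$ have mean $\beta\zeta_{s,l}$. The comparator in phase $s$ is $\beta\sum_l\zeta_{s,l}\mathbf e_l$. In any remaining rounds, set $x_t=0$ and keep the comparator fixed, so that no regret accrues. Since $2\beta\sqrt k\le1$, the comparators lie in $\Theta$. Their path length is at most $2\beta\sqrt k(K-1)\le P$.

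Fix a round in run $(s,l)$, and condition on all other signs. The two possible laws of the history have KL divergence at most

$$
(n-1)\,\varepsilon\beta\ln\frac{1+\beta}{1-\beta}\le4(n-1)\varepsilon\beta^2\le\frac14 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The comparator has zero loss, and $(h_t-\beta)^2+(h_t+\beta)^2\ge2\beta^2$. So the expected regret of the round is at least $\beta^2/4$. The total is at least

$$
\frac{\beta^2}4\min\{T,Kkn\}\ge\min\Big\{\frac\Psi{16},\frac{Kk}{64\varepsilon}\Big\}.
$$

If $k=d$, then $Kk/\varepsilon\ge\max\{d/\varepsilon,\ \sqrt{dT}P/(\varepsilon\sqrt\Psi)\}\ge\Psi$. Otherwise $k\ge T/(2\Psi)$ and $K\ge(1+P)/2$, so $Kk/\varepsilon\ge\Psi/4$. Some choice of signs attains at least the average. □

The second construction lets time act as a confounder.

**Lemma 10** *Let $N\ge2400$. For every algorithm, there are an environment with $\max\{N_T^{\mathrm o},N_T^{\mathrm p}\}\le N$ almost surely and a constant comparator such that $\mathbb E\,\mathbf{Reg}_T(u)\gtrsim\min\{T,N/\varepsilon\}$.*

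*Proof* Let $k=\lfloor N/24\rfloor$ and $n=\min\{T,\lfloor k/(100\varepsilon)\rfloor\}$. Then $n\gtrsim\min\{T,N/\varepsilon\}$. Take $x_t=\mathbf e_1$ for $t\le n$ and $x_t=0$ afterwards. Draw a uniform sign $\zeta$, and let the comparator be $(\zeta/3)\mathbf e_1$.

The distribution $\mathcal D_t$ depends on a hidden state $s_t\in\{-1,1\}$:

$$
Y_t(1)=s_t,\qquad Y_t(-1)=0,\qquad p_t(1)=\begin{cases}\varepsilon&\text{if }s_t=\zeta,\\2\varepsilon&\text{if }s_t=-\zeta.\end{cases}
$$

At the start and after each treated unit, the state is drawn afresh and equals $\zeta$ with probability $2/3$. After a control unit, state $\zeta$ flips with probability $\varepsilon/(3-3\varepsilon)$, and state $-\zeta$ is kept.

We claim that $s_t=\zeta$ with probability $2/3$, given $\zeta$ and the observed history. This is clear after a fresh draw. After a control unit, induction and Bayes' rule give the probability

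$$
\frac{2(1-\varepsilon)}{3-4\varepsilon}\Big(1-\frac\varepsilon{3-3\varepsilon}\Big)=\frac23 .
$$

Consequently, $(w_t,y_t)$ equals each of $(1,1)$ and $(1,-1)$ with conditional probability $2\varepsilon/3$, and equals $(-1,0)$ otherwise. The observations are thus independent of $\zeta$. The conditional mean of $\tau_t=s_t$ is $\zeta/3$, so the expected regret in round $t\le n$ is

$$
\tfrac12\mathbb E(h_t-\zeta/3)^2\ge1/18 .
$$

Now freeze the state after its $k$-th change or after round $n$, whichever comes first. In the original process, a change has probability at most $4\varepsilon/3+\varepsilon/2\le2\varepsilon$ per round. By Markov's inequality, the two processes differ in the first $n$ rounds with probability at most $2\varepsilon n/k\le1/50$. The regret of one round lies in $[-1,1]$. The frozen process therefore has expected regret at least $n/18-2n/50\ge n/65$, and the same holds for one fixed value of $\zeta$.

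It remains to specify features, which we take to be constant in time.

- With $z^{\mathrm o}(w)=\mathbf 1[w=1]$ and $a_t=s_t$, we get $N_T^{\mathrm o}\le1+2k$.
- With $z^{\mathrm p}(1)=(1/(2\varepsilon),0)$, $z^{\mathrm p}(-1)=(0,1)$ and $a_t=(2\varepsilon/p_t(1),\,1/p_t(-1))\in[1,2]\times[1,3]$, we get $N_T^{\mathrm p}\le16+12k$.

Assumption 3 holds, and both bounds are at most $N$. □

*Proof of Theorem 8* The claimed rate is at most $2\Psi+\min\{T,N/\varepsilon\}$. If $N\ge2400$, use whichever of Lemmas 9 and 10 gives the larger bound. If $N<2400$, Lemma 9 suffices, because $\Psi\ge\min\{T,1/\varepsilon\}$. □

**Remark 2** When $d\ge\sqrt{\varepsilon T/(1+P)}$, Theorems 7 and 8 match up to absolute constants and give (1). For smaller $d$ they match up to a factor $O(\Lambda)$. In high dimension, the proof of Lemma 9 with $P=N-1$ also shows that an outcome function of complexity $N\le T$ cannot be predicted with cumulative squared error $o(\sqrt{TN})$. The effect can thus be tracked much more accurately than the nuisance that identifies it.

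## 6 A polynomial-time variant

Algorithm 2 integrates over all paths and is not computationally efficient. We now replace that integral by a matrix potential, and keep only the global base estimators.

Running Gram–Schmidt online, in a fixed order, places the features of each type in $\mathbb R^{2T}$. Projecting $a$ onto their span does not increase $V(a)$ or change the errors, so this loses nothing.

Let $J=|\Sigma|=1+\lceil\log_2T\rceil$. Let $\iota_t$ be the indicator vector of the $J$ dyadic subintervals of $\{1,\dots,2^{J-1}\}$ that contain $t$. Put $\bar\phi_t=(\langle\theta_t,\phi_t\rangle,-\phi_t)$, and define three vector-valued bets:

$$
\begin{aligned}
\psi_t^{\mathrm o}&=\sum_{w'}w'\Big(\frac{\mathbf 1[w'=w]}{p(w)}-1\Big)\big(-m(w'),\ z_t^{\mathrm o}(w')\big),\\
\psi_t^{\mathrm p}&=w\big(y-m(w)\big)\big(1/p(w),\ -z_t^{\mathrm p}(w)\big),\\
\psi_t^{\mathrm v}&=\big(1/p(w)-2\big)\bar\phi_t .
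\end{aligned}
$$

For $j\in\{\mathrm o,\mathrm p,\mathrm v\}$, let $\mathbf D_t^j$ be the symmetric block matrix with zero diagonal blocks and upper-right block $(\iota_t\otimes\bar\phi_t)(\iota_t\otimes\psi_t^j)^\top$. Pad these matrices with zeros to the common order $n=8T(1+d+T)$.

For $\sigma\in\Sigma$, let $\eta_\sigma=\lambda\sigma/J$. With completed rounds evaluated at their realized $(\hat F_s,w_s,y_s)$, define

$$
\mathbf B_t^{j,\sigma}=\sum_{s\le t}\big(\eta_\sigma\mathbf D_s^j-\eta_\sigma^2(\mathbf D_s^j)^2\big),\qquad W_t=W_t^{\omega_0}+\sum_{j,\sigma}\operatorname{tr}e^{\mathbf B_t^{j,\sigma}}.
$$

In step 2 of Algorithm 2, the variant uses the bet

$$
S_t=\frac1{W_{t-1}}\Big[\lambda W_{t-1}^{\omega_0}\Big(\frac1{p(w)}-2\Big)+\sum_{j,\sigma}\eta_\sigma\operatorname{tr}\big(e^{\mathbf B_{t-1}^{j,\sigma}}\mathbf D_t^j\big)\Big].
$$

The matrices $e^{\mathbf B}/W_{t-1}$ are positive definite with total trace at most one, so $S_t$ is $O(\varepsilon^{-2})$-Lipschitz in $F$. The maximum of $\mathsf E_{F'}S_t(F)$ over $F'$ is attained at one of the eight corners of $\mathcal K$. By Proposition 2, we can therefore neutralize $S_t$ by searching a grid of $O(T^3\varepsilon^{-6})$ points. Altogether the variant uses $\mathrm{poly}(T,d,1/\varepsilon)$ arithmetic operations, feature inner products, projections onto $\Theta$, and exponentials of $n\times n$ matrices.

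**Theorem 11** *Let $H=\ln^2(2T)\ln(6dT/\delta)$. Under the conditions of Theorem 7, with probability at least $1-\delta$ the variant satisfies*

$$
\mathbf{Reg}_T(u)\lesssim\sqrt{\frac{HT(1+P)}\varepsilon}+\frac{HN_T}\varepsilon .
$$

*Proof* At the realized values, $\|\bar\phi_t\|^2\le2$ and $\|\psi_t^j\|^2\le8M_t^2$. Hence $\|\eta_\sigma\mathbf D_t^j\|\le4\lambda/\varepsilon\le1/2$. The Golden–Thompson inequality $\operatorname{tr}e^{\mathbf X+\mathbf Y}\le\operatorname{tr}(e^{\mathbf X}e^{\mathbf Y})$ for symmetric matrices, together with (3), gives $W_t\le W_{t-1}(1+S_t)$. Thus $\mathbb EW_T\le4eJn$.

Let $L=\ln(16eJn/\delta)$, so that $J^2L\lesssim H$. As in the proof of Theorem 7, the following hold together with probability at least $1-\delta$:

- $\ln W_T\le L$, and hence $\mathbf B_T^{j,\sigma}\preceq L\,I_n$ for all $j$ and $\sigma$;
- $\sum_tM_t\lesssim T+L/\varepsilon$;
- the conclusion of Lemma 6 for $u$ and both types, with $\delta/4$ in place of $\delta$.

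Extend any sequence $a$ constantly beyond $T$, and lift it to a vector $\tilde a$ with one block per dyadic interval. The root block is $(1,a_1)$. The block of an interval $I$ with parent $I'$ is $(0,a_{\min I}-a_{\min I'})$. Telescoping gives

$$
\langle\tilde a,\iota_t\otimes\psi\rangle=\langle(1,a_t),\psi\rangle .
$$

On each level below the root, the nonzero blocks are increments of $a$ over non-overlapping time intervals, each of norm at most $2R(a)$. Therefore $\|\tilde a\|^2\le2JV(a)$. In particular, $\|\tilde u\|^2\le2J(1+P)$.

Note that $\langle(1,u_t),\bar\phi_t\rangle=\langle\theta_t-u_t,\phi_t\rangle=v_t$, and put $D_t=\langle(1,a_t),\psi_t^j\rangle$. Evaluating $\mathbf B_T^{j,\sigma}\preceq L\,I_n$ at the vector $(\tilde u/\sigma,\tilde a)$ and multiplying by $J/(2\lambda)$ gives

$$
\sum_tv_tD_t\le4\lambda\sum_tv_t^2M_t^2+\lambda\sigma^2\sum_tD_t^2+\frac{J^2L}\lambda\big(K_1(\sigma)+V(a)\big).\tag{11}
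$$

We apply (11) twice. First, take $j\in\{\mathrm o,\mathrm p\}$ and $a$ with $V(a)+\sum_te_t^2\le2N_T$, where $e_t=e_t^j(a)$. By (2), $|D_t-\Delta_t^j|\le2M_te_t$. Hence

$$
v_t\Delta_t^j\le v_tD_t+\lambda v_t^2M_t^2+e_t^2/\lambda,\qquad\lambda D_t^2\le M_t+e_t^2/\varepsilon .
$$

Second, take type $\mathrm v$ and $a=u$. Then $D_t=v_t(\hat A_t-2)$, $\lambda D_t^2\le M_t$ and $V(u)\le K_1(\sigma)$.

Add the first instance to $7\kappa$ times the second. Since $(5+28\kappa)\lambda M_t^2\le\kappa M_t$, we obtain

$$
\sum_t\Big[v_t\Delta_t^j+7\kappa v_t^2(\hat A_t-2)-\kappa v_t^2M_t\Big]\lesssim\sigma^2T+\frac H\varepsilon\big(K_1(\sigma)+N_T\big).
$$

The summand on the left is at least $Q_t^j(v_t)$. By Lemma 3 with $i=1$ and Lemma 6, the right side also bounds $\mathbf{Reg}_T(u)$.

Finally, let $\sigma_*=(H(1+P)/(\varepsilon T))^{1/4}$. If $\sigma_*\le1$, choose $\sigma\in\Sigma\cap[\sigma_*,2\sigma_*]$. Otherwise use $\mathbf{Reg}_T\le3T$. □

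## 7 Conclusion

Evolving treatment effects can be tracked without propensity scores. The minimax price is an additive term $N/\varepsilon$, determined by the easier of the two nuisances, and the remaining regret has the optimal dependence on overlap.

The results are theoretical, and three questions remain open. A logarithmic gap separates the bounds in low dimension. The polynomial-time variant attains only the dimension-free rate, up to logarithms, and costs much more to run than ETHOS. Finally, the lower bound $N/\varepsilon$ uses an adaptive environment whose effect lies outside the model, so its dependence on $\varepsilon$ may improve for oblivious or correctly specified environments.

## References

Ahlswede, R., & Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory, 48*(3).

Baby, D., & Wang, Y.-X. (2021). Optimal dynamic regret in exp-concave online learning. In *Conference on Learning Theory*.

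Cutkosky, A. (2020). Parameter-free, dynamic, and strongly-adaptive online learning. In *International Conference on Machine Learning*.

Foster, D. J., & Syrgkanis, V. (2023). Orthogonal statistical learning. *Annals of Statistics, 51*(3).

Hirshberg, D. A., & Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics, 49*(6).

Kato, M., Yasui, S., & McAlinn, K. (2020). The adaptive doubly robust estimator for policy evaluation in adaptive experiments and a paradox concerning logging policy. arXiv:2010.03792.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics, 17*(2).

Kim, S.-J. (2026). Structure-adaptive estimation of heterogeneous treatment effects with kernel methods. arXiv:2602.18958.

Lee, J., & Ma, C. (2024). Off-policy estimation with adaptively collected data: The power of online learning. arXiv:2411.12786.

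Li, Y., Wu, W., Zhang, H., Wang, Q., Zhang, C., Zheng, C., Fang, C., Li, H., & Lin, Z. (2026). Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.

Qin, T., Li, L.-F., Wang, T.-Z., & Zhou, Z.-H. (2024). Tracking treatment effect heterogeneity in evolving environments. *Machine Learning, 113*, 3653–3673.

Robins, J. M., Rotnitzky, A., & Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association, 89*(427).

van der Laan, L., Luedtke, A., & Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van Erven, T., & Koolen, W. M. (2016). MetaGrad: Multiple learning rates in online learning. In *Advances in Neural Information Processing Systems*.

Vovk, V., Takemura, A., & Shafer, G. (2005a). Defensive forecasting. In *Artificial Intelligence and Statistics*.

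Vovk, V., Nouretdinov, I., Takemura, A., & Shafer, G. (2005b). Defensive forecasting for linear protocols. In *Algorithmic Learning Theory*.

Wang, Y., Yang, W., Yang, S., Jiang, W., Wan, Y., & Zhang, L. (2026a). From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968.

Wang, Y.-H., Zhao, P., & Zhou, Z.-H. (2026b). On the relation between interval regret and dynamic regret. arXiv:2609.34423.

Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N., & Mineiro, P. (2024). Anytime-valid off-policy inference for contextual bandits. *ACM/IMS Journal of Data Science, 1*(3).

Zhang, L., Lu, S., & Zhou, Z.-H. (2018). Adaptive online learning in dynamic environments. In *Advances in Neural Information Processing Systems*.

Zhang, Y.-J., Zhao, P., & Sugiyama, M. (2025). Non-stationary online learning for curved losses: Improved dynamic regret via mixability. In *International Conference on Machine Learning*.

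Zhang, Z., Cutkosky, A., & Paschalidis, I. C. (2023). Unconstrained dynamic regret via sparse coding. In *Advances in Neural Information Processing Systems*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*.
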